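\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bN}{\mathbf{N}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\boldsymbol{\Lambda}}\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bpi}{\boldsymbol{\pi}}
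\newcommand{\phc}{\mathsf{c}}\newcommand{\phm}{\mathsf{m}}
\newcommand{\phu}{\mathsf{u}}\newcommand{\phe}{\mathsf{e}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Analysis of Hierarchical AoII with Nonlinear Growth and Many Sources: Exact Stability Conditions for Regular Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu et al.\ computed the average hierarchical Age of Incorrect Information (AoII) of a finite-state Stochastic Hybrid System (SHS) whose growth rates are constant or linear, provided that this average is finite. We let each rate be any locally Lipschitz function of its own age that is either identically zero or positive at positive ages. Transitions occur at constant rates, copy or reset ages, and eventually erase the initial ages. We first characterize the stationary distribution of each age. Our main result concerns regular hierarchies, whose relative growth rates have finite $\beta$-variation for some $\beta<2$. Their tails are determined, up to constant factors, by scalar integrals of Perron eigenvalues. This gives a necessary and sufficient test for the finiteness of every moment. The test can fail when $\beta=2$. We then study the collision channel in which an update that outlasts a collision is decoded. Under a four-level hierarchy of constant and linear rates, we obtain the exact stability region and the closed-form average AoII for any number of sources with unequal rates. The earlier analysis covered two sources and gave sufficient stability conditions.
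\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} freshness of a remote estimate is commonly measured by the Age of Information (AoI), which is the age of the newest update held by the monitor. Stochastic Hybrid Systems (SHSs) are a standard tool for its analysis. They yield the average AoI \cite{YK19}, its moments and distribution \cite{Y20}, and joint distributions of several ages \cite{AD}. They also accommodate age-dependent transition rates \cite{MAE}.

AoI keeps growing even while the estimate is correct. The Age of Incorrect Information (AoII) \cite{MKAE} instead grows only during a mismatch between the source and the monitor. Since some mismatches do more harm than others, Xu, Li, Zhang, Song and Xu \cite{Xu} proposed the \emph{hierarchical} AoII, which obeys
\begin{equation}
\dot x=f_{\bq}(x)
\end{equation}
with a growth rate chosen by the discrete system state $\bq$. Their main result \cite[Theorem 1]{Xu} gives linear equations for the average AoII when each $f_\bq$ is a constant or a multiple of $x$. These equations presuppose that the average is finite, and finiteness is examined separately for each model. An exact condition is found for one queue over a noisy channel, and a sufficient condition for two queues over a collision channel. The case of three or more sources is left open in \cite[Section VI]{Xu}. We go further in two directions.

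1) We remove the restriction to constant and linear rates, and we decide finiteness instead of assuming it. For general rates the moment equations no longer close, so we work with tail probabilities.

2) We solve the collision model for every number $M\geqslant2$ of sources. The sources may have different rates, in which case there are $2^{M+1}$ discrete states.

Several lines of work are close to ours. Estimate-dependent penalty functions of a unit-slope AoII are optimized in \cite{CUA}. Many-source collision channels have been analyzed for the unslotted AoI \cite{YK20} and the slotted unit-slope AoII \cite{Munari}. Outside the freshness literature, power tails of Markov-modulated \emph{linear} dynamics are well understood \cite{SY,BT22,AB26}. So are the logarithmic factors caused by reducible modulation \cite{BT24}, and spectral tests for the mean stability of switched linear systems \cite{OP}. Our starting equation is of the type used for level-dependent fluid models \cite{BHKKT} and inhomogeneous phase-type laws \cite{AB19}. The explicit formulas in \cite{AB19} rely on commuting coefficient matrices, which a hierarchy generally does not have.

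The idea of integrating a local decay rate is borrowed from Levinson's theorem \cite{Levinson} and from the local adjustment coefficient of risk theory \cite{AN}. The classical form of Levinson's theorem does not cover our systems. They are singular at infinity when the levels have different orders of growth, and their coefficients need not have bounded variation.

The contributions are as follows. The first three hold under assumptions A1--A3 of Section \ref{sec:model}.

$\bullet$ Theorem \ref{thm:law} characterizes the stationary distribution of each age by one linear differential equation. The age equations of \cite[Theorem 1]{Xu} follow by integrating it.

$\bullet$ Theorem \ref{thm:main}, our main result, determines the tails up to constant factors and gives a necessary and sufficient integral test for every moment. It requires the relative growth rates to have finite $\beta$-variation for some $\beta<2$. This holds for every mixture of powers, logarithms and exponentials.

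$\bullet$ Proposition \ref{prop:sharp} shows that this range of $\beta$ is sharp. For $\beta=2$ the test can declare an unstable three-state system stable.

$\bullet$ Theorem \ref{thm:coll} and Corollary \ref{cor:mean} give the exact stability region and the average AoII for $M$ sources. They concern collision case 1) of \cite{Xu} and the direct extension of its Hierarchy Scheme 3.

\section{System Model}\label{sec:model}
We recall the two channels, describe a class of SHSs that contains both, and fix the notions used in the stability analysis.

\subsection{Model Assumptions}
\subsubsection{The Source}
As in \cite{Xu}, the source of interest produces updates at Poisson rate $\lambda$. Each update carries new content with probability $p\in(0,1]$, and old content never returns. Service is preemptive and exponential with rate $\mu$. Nothing is sent while the monitor is correct.

\subsubsection{The Channels}
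Over the noisy channel, a completed transmission is decoded with probability $p_c\in(0,1)$ and lost with probability $p_e=1-p_c$. Over the collision channel there are $M-1$ independent contenders. Contender $j$ is an M/M/1/1 queue with positive arrival and service rates $\lambda_j$ and $\mu_j$. An update is decoded exactly when all contenders are silent at the instant it completes. For $M=2$ this is collision case 1) of \cite{Xu}.

\subsection{Basic Settings of AoII SHSs}
The discrete state $\bq(t)$ is an irreducible Markov chain on a finite set $\mathbb Q$, with stationary law $(\pi_\bq)$. The continuous state is a row vector $\mathbf x=[x_1,\dots,x_n]$ of ages. There are finitely many transitions. Transition $l$ has a constant rate $\lambda^{(l)}>0$, leads from $\bq_l$ to $\bq_l^+$, and replaces $\mathbf x$ by $\mathbf x\mathbf A_l$. Self-transitions are allowed.

We call a pair $i=(\bq,j)$ an \emph{index} and put $\pi_i=\pi_\bq$. In state $\bq$, age $j$ obeys $\dot x_j=f_i(x_j)$. An age that escapes to infinity stays there until it is overwritten. Define $\bF(x)=\diag(f_i(x))$ and the \emph{transfer matrix} $\bT$ by
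\begin{equation}\label{eq:T}
T_{(\bq,j),(\bq',j')}=\sum_{l:\,\bq_l=\bq,\ \bq_l^+=\bq'}\lambda^{(l)}[\mathbf A_l]_{jj'}-\delta_{\bq,\bq'}\delta_{j,j'}\sum_{l:\,\bq_l=\bq}\lambda^{(l)}.
\end{equation}
We make three assumptions.

A1) Each $\mathbf A_l$ is binary with at most one $1$ per column. Thus every new age is either zero or a copy of an old age.

A2) Each $f_i:[0,\infty)\to[0,\infty)$ is locally Lipschitz, and is either identically zero or positive on $(0,\infty)$.

A3) $\bT$ is Hurwitz, i.e., all its eigenvalues have negative real parts.

Assumption A3 does not involve the growth rates. It ensures that the initial ages are eventually erased (Appendix \ref{app:law}). The SHSs in Tables I and II of \cite{Xu} satisfy A1--A3. In both, the AoII at the monitor is only ever kept or reset, so we take $n=1$ when we study the two channels.

\subsection{Stability Analysis: Fundamentals}
\begin{definition}[Stability]
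For $i=(\bq,j)$, let $u_i(x)=\Pr[\bq(t)=\bq,\ x_j(t)>x]$ under the stationary law, and let $v_i=\int_0^\infty u_i(x)\dd x$. The average of age $j$ is $\sum_\bq v_{(\bq,j)}$. The SHS is \emph{stable} if every $v_i$ is finite.
\end{definition}

Draw an edge from $i$ to $i'\neq i$ when $T_{ii'}>0$. The strongly connected components of this graph are the \emph{classes}. An index is \emph{live} if it can be reached, by a possibly empty path, from an index $i'$ with $f_{i'}(0)>0$. Either all indices of a class are live or none is. For distinct live classes, we write $C'\to C$ if some edge leads from $C'$ to $C$. The blocks of $\bT$ and $\bF$ on $C$ are denoted by $\bT_C$ and $\bF_C$.

The matrix $\bT$ is Metzler, i.e., nonnegative off the diagonal. We use the following standard facts about a Metzler matrix $\mathbf M$ \cite[Chapters 2 and 6]{BP}, where $\varrho$ is the spectral radius.

M1) $\mathbf M$ is Hurwitz if and only if $(-\mathbf M)^{-1}$ exists and is nonnegative. If $\mathbf M$ is also irreducible, this inverse is entrywise positive.

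M2) Fix a principal block. Then $\mathbf M$ is Hurwitz if and only if the block and its Schur complement are Hurwitz. The Schur complement of a Hurwitz block is Metzler, and it is irreducible if $\mathbf M$ is.

M3) If $\mathbf M$ is Hurwitz and $\bK\geqslant0$, then $\mathbf M+\bK$ is Hurwitz if and only if $\varrho((-\mathbf M)^{-1}\bK)<1$.

M4) If $\mathbf M$ is irreducible and has a positive null vector, then $0$ is a simple eigenvalue and all other eigenvalues have negative real parts.

Throughout, $|\cdot|$ is the sum of the absolute values of the entries. We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{SHSs Analysis with General Growth Rates}\label{sec:general}
This section derives the stationary distribution and the stability test. We then specialize them to affine rates and to the noisy channel.

\subsection{The Stationary Distribution}
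\begin{theorem}\label{thm:law}
Under A1--A3, the SHS has a unique stationary law on $\mathbb Q\times[0,\infty]^n$ and converges to it in total variation from every initial state. The row vector $\bu=(u_i)$ is the unique function, continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, such that
\begin{gather}
\bu'(x)\bF(x)=\bu(x)\bT,\qquad x>0,\label{eq:ode}\\
u_i(0)=\pi_i\ \text{ if } f_i(0)>0,\qquad (\bu(0)\bT)_i=0\ \text{ if } f_i(0)=0.\label{eq:bc}
\end{gather}
Moreover, $u_i$ is positive everywhere if $i$ is live, and $u_i\equiv0$ otherwise.
\end{theorem}

Appendix \ref{app:law} contains the proof. Equation \eqref{eq:ode} can rarely be solved explicitly, so it does not yet tell us whether the system is stable.

\subsection{Tails and the Exact Stability Test}
The $\beta$-variation of a function $y$ on an interval is
\[
[y]=\sup_{t_0<\dots<t_m}\Big(\sum_{k}|y(t_{k+1})-y(t_k)|^\beta\Big)^{1/\beta}.
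\]

\begin{definition}[Regular Hierarchy]
A hierarchy is \emph{$\beta$-regular} if $\bF_C/\tr\bF_C$ has finite $\beta$-variation on $[1,\infty)$ for every live class $C$ with $\bF_C\not\equiv0$. It is \emph{regular} if it is $\beta$-regular for some $\beta\in[1,2)$.
\end{definition}

Regularity restricts only the oscillation of the relative rates. These may tend to zero, and the rates themselves may be of any size. If the relative rates are eventually monotone, the hierarchy is $1$-regular. This is the case when the rates are logarithmico-exponential functions, since all such functions are eventually monotone \cite{Hardy}.

For a live class with $\bF_C\not\equiv0$, define the \emph{local decay rate} and its integral by
\begin{equation}\label{eq:theta}
\theta_C(x)=\frac{1}{\varrho\big((-\bT_C)^{-1}\bF_C(x)\big)},\qquad \Theta_C(x)=\int_1^x\theta_C(s)\dd s .
\end{equation}
Thus $\theta_C(x)$ is the smallest positive root $\theta$ of $\det(\bT_C+\theta\bF_C(x))=0$. The relation $\to$ has no cycles, so we can define scalar functions on $[1,\infty)$ recursively:
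\begin{equation}\label{eq:y}
g_C=\sum_{C'\to C}y_{C'},\qquad
y_C(x)=\begin{cases}
e^{-\Theta_C(x)}\Big(1+\displaystyle\int_1^x\theta_C e^{\Theta_C}g_C\dd s\Big),&\bF_C\not\equiv0,\\[2mm]
g_C(x),&\bF_C\equiv0.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Assume A1--A3 and a regular hierarchy. Let $C$ be a live class and let $i=(\bq,j)\in C$.

(i). $u_i(x)\asymp y_C(x)$ on $[1,\infty)$.

(ii). For every $s>0$, the stationary moment $\E[x_j^s\,;\,\bq(t)=\bq]$ is finite if and only if $\int_1^\infty x^{s-1}y_C(x)\dd x<\infty$. In particular, the SHS is stable if and only if
\begin{equation}\label{eq:test}
\int_1^\infty y_C(x)\dd x<\infty\quad\text{for every live class } C.
\end{equation}

(iii). If $\bF_C\not\equiv0$ and $\int_1^\infty\theta_Ce^{\Theta_C}g_C\dd s<\infty$, then $u_i(x)\sim c_ie^{-\Theta_C(x)}$ as $x\to\infty$, for some $c_i\in(0,\infty)$.
\end{theorem}

The proof is given in Appendix \ref{app:main}. In effect, each class can be replaced by a single state that the age leaves at rate $\theta_C(x)$ per unit of age. The restriction $\beta<2$ cannot be relaxed to $\beta=2$.

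\begin{proposition}\label{prop:sharp}
There is an SHS satisfying A1--A3, with three states, one age, one class and smooth positive growth rates, that is $2$-regular and satisfies \eqref{eq:test}, but whose average age is infinite.
\end{proposition}

The example is constructed in Appendix \ref{app:sharp}.

\begin{remark}
The coupling term $g_C$ matters for stability. Suppose that the only live classes are $C'\to C$, and that both have local decay rate $1/x+2/(x\log x)$ for large $x$. Then $e^{-\Theta_{C'}}$ and $e^{-\Theta_C}$ are of order $1/(x\log^2x)$ and are integrable. However, $y_C$ is of order $1/(x\log x)$, so the system is unstable.
\end{remark}

\subsection{Average AoII under Affine Hierarchies}
Let $f_i(x)=b_i+k_ix$ with $b_i,k_i\geqslant0$, and let $\bK=\diag(k_i)$. For a live class put $\alpha_C=1/\varrho((-\bT_C)^{-1}\bK_C)\in(0,\infty]$. For a live index $i$, let $\alpha_i$ be the least $\alpha_C$ among the live classes from which $i$ can be reached. Let $d_i$ be the largest number of live classes with $\alpha_C=\alpha_i$ that are met by one path ending at $i$.

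\begin{corollary}\label{cor:affine}
Assume A1, A3 and affine rates, and let $i$ be live. If $\alpha_i<\infty$, then $u_i(x)\asymp x^{-\alpha_i}(1+\log x)^{d_i-1}$ on $[1,\infty)$. Otherwise $u_i$ decays faster than every power. With all matrices restricted to the live indices, the SHS is stable if and only if $\bT+\bK$ is Hurwitz, and then
\begin{equation}\label{eq:mean}
\bv(\bT+\bK)=-(\pi_ib_i)_i .
\end{equation}
\end{corollary}

See Appendix \ref{app:cor} for the derivation. The columns of \eqref{eq:mean} with $k_i=0$ and with $b_i=0$ are parts (ii) and (iii) of \cite[Theorem 1]{Xu}, respectively. The form of the tail in this special case parallels the results of Beare and Toda \cite{BT22,BT24} for multiplicative growth.

\subsection{The Noisy Channel Revisited}
The SHS of \cite[Section III]{Xu} has a correct state $0_c$, a mismatched state $1_m$, an error state $0_e$ and an urgent state $1_u$. The transitions $0_c\to1_m$ and $1_m\to1_u$ have rate $p\lambda$, and $0_e\to1_u$ has rate $\lambda$. Each of $1_m$ and $1_u$ moves to $0_e$ at rate $p_e\mu$ and to $0_c$ at rate $p_c\mu$. Entering $0_c$ resets the AoII. We keep the growth rates $0$ in $0_c$ and $1$ in $1_m$, and allow general rates $f_\phe$ in $0_e$ and $f_\phu$ in $1_u$.

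\begin{corollary}\label{cor:noisy}
Let $f_\phe,f_\phu$ satisfy A2, let $f_\phe+f_\phu\to\infty$, and let the hierarchy be regular. Put
\begin{equation}\label{eq:noisy}
\theta=\frac{2p_c\lambda\mu}{\mu f_\phe+\lambda f_\phu+\sqrt{(\mu f_\phe-\lambda f_\phu)^2+4p_e\lambda\mu f_\phe f_\phu}} .
\end{equation}
Then $\Pr[\mathrm{AoII}>x]\sim c\exp(-\int_1^x\theta)$ for some $c\in(0,\infty)$. The average AoII is finite if and only if this function is integrable on $[1,\infty)$.
\end{corollary}

This is also derived in Appendix \ref{app:cor}. For $f_\phe=k_1x$ and $f_\phu=k_2x$, the test becomes $k_1<\lambda$ and $(\lambda-k_1)(\mu-k_2)>p_e\lambda\mu$, in agreement with \cite[Theorem 2]{Xu}.

\begin{remark}
A level of lower order can change the order of the tail. Take $f_\phu=kx$ and $f_\phe=x/\log(e+x)$, and put $\alpha=p_c\mu/k$ and $a=p_e\mu\alpha/(\lambda k)$. Expanding \eqref{eq:noisy} gives $x\theta(x)=\alpha-a/\log x+O(\log^{-2}x)$. Hence the tail is asymptotic to $cx^{-\alpha}(\log x)^{a}$.
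\end{remark}

\section{SHSs Analysis over Collision Channel with $M$ Sources}\label{sec:coll}
Corollary \ref{cor:affine} applies to the collision channel, but its matrix has exponentially many rows. We reduce the computation to expectations over one scalar random variable.

\subsection{SHSs Formulations}
Let $\bz(t)\in\{0,1\}^{M-1}$ record which contenders are transmitting. Coordinate $j$ turns on at rate $\lambda_j$ and off at rate $\mu_j$, and these transitions keep the AoII. The source of interest is in one of four phases: correct ($\phc$), mismatched ($\phm$), urgent ($\phu$) or error ($\phe$). It transmits in phases $\phm$ and $\phu$. Table \ref{tab:trans} lists the phase transitions.

\begin{table}[htbp]
\caption{Phase Transitions over the Collision Channel}\label{tab:trans}
\centering
\begin{tabular}{cccc}
\toprule
Transition & Rate & Condition & AoII\\
\midrule
$\phc\to\phm$, \ $\phm\to\phu$ & $p\lambda$ & none & kept\\
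$\phe\to\phu$ & $\lambda$ & none & kept\\
$\phm\to\phe$, \ $\phu\to\phe$ & $\mu$ & $\bz\neq\mathbf0$ & kept\\
$\phm\to\phc$, \ $\phu\to\phc$ & $\mu$ & $\bz=\mathbf0$ & reset\\
\bottomrule
\end{tabular}
\end{table}

For $0<k_1\leqslant k_2$ we use the four-level hierarchy
\begin{equation}\label{eq:scheme}
\dot x=\begin{cases}
0,&\text{in phase }\phc,\\
1,&\text{in phase }\phm,\\
k_1x,&\text{in phase }\phe,\text{ and in phase }\phu\text{ with }\bz=\mathbf0,\\
k_2x,&\text{in phase }\phu\text{ with }\bz\neq\mathbf0.
\end{cases}
\end{equation}
For $M=2$ this is the eight-state SHS of \cite[Section IV]{Xu} under Hierarchy Scheme 3.

Put $\gamma_j=\lambda_j+\mu_j$ and $\gamma=\min_j\gamma_j$. Let $B_j$ be independent Bernoulli variables with means $\lambda_j/\gamma_j$, and define
\begin{gather}
\Gamma=\sum_{j=1}^{M-1}\gamma_jB_j,\qquad \eta=\Pr[\Gamma=0]=\prod_{j=1}^{M-1}\frac{\mu_j}{\gamma_j},\\
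D(g)=(g+\lambda-k_1)(g+\mu-k_2)-\lambda\mu,\qquad
R(g)=\frac{(g+\lambda-k_1)(g+\mu-k_1)}{D(g)} .
\end{gather}

\subsection{Necessary and Sufficient Conditions of Steady-state Stability}
\begin{theorem}\label{thm:coll}
Let $M\geqslant2$, $0<p\leqslant1$ and $0<k_1\leqslant k_2$. The average AoII of the SHS given by Table \ref{tab:trans} and \eqref{eq:scheme} is finite if and only if
\begin{equation}\label{eq:region}
k_1<\lambda,\qquad D(\gamma)>0,\qquad \E[R(\Gamma)]<0 .
\end{equation}
Whether or not it is finite, $\Pr[\mathrm{AoII}>x]\sim cx^{-\alpha}$ for some $c\in(0,\infty)$. Here $\alpha$ is the supremum of all $s>0$ for which the pair $(sk_1,sk_2)$ satisfies \eqref{eq:region}.
\end{theorem}

Appendix \ref{app:coll} contains the proof. The stability region does not depend on $p$.

\subsection{Average AoII under Collision Channels}
Define $W(g)=p\lambda/[(g+p\lambda)(g+p\lambda+\mu)^2]$, $W_0=W(0)$, $W_1=\E[W(\Gamma)]$, and
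\begin{align}
J&=\frac{\eta\lambda}{\lambda+\mu}\bigg(\frac1\mu+\E\bigg[\frac{(1-p)\lambda}{(\Gamma+p\lambda)(\Gamma+\lambda+\mu)}\bigg]\bigg)^{-1},\label{eq:J}\\
\xi&=\frac{1}{\E[R(\Gamma)]}\,\E\bigg[\frac{\lambda\mu\,(W(\Gamma)-W_1)+p\lambda(\Gamma+\lambda-k_1)W(\Gamma)}{D(\Gamma)}\bigg].\label{eq:xi}
\end{align}

\begin{corollary}\label{cor:mean}
In the setting of Theorem \ref{thm:coll}, if \eqref{eq:region} holds, the average AoII equals
\begin{equation}\label{eq:avg}
JW_0+\frac{J}{D(0)}\Big[\mu(\lambda+\mu-k_2)(W_0-W_1-\xi)+(\lambda+\mu-k_1)\big(p\lambda W_0-(k_2-k_1)\xi\big)\Big].
\end{equation}
\end{corollary}

The next result brackets the stability region without any expectation.

\begin{corollary}\label{cor:bounds}
In the setting of Theorem \ref{thm:coll}, let $k_1<\lambda$ and $D(\gamma)>0$. Put
\[
\Omega=\prod_{j=1}^{M-1}\Big(1+\frac{\lambda_j}{\mu_j}\Big)-1,\qquad
\Omega^*=\frac{(\lambda-k_1)(\mu-k_1)}{k_1\mu+k_2(\lambda-k_1)} .
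\]
The SHS is stable if $R(\gamma)\Omega<\Omega^*$, and unstable if $\Omega\geqslant\Omega^*$. For $M=2$ the first condition is also necessary.
\end{corollary}

Both corollaries are derived in Appendix \ref{app:mean}.

\begin{remark}
For identical contenders $\Gamma/\gamma$ is binomial, and each expectation above is a sum of $M$ terms. In general, for $s>-\gamma$ with $s\neq0$,
\begin{equation}\label{eq:int}
\E\Big[\frac1{\Gamma+s}\Big]=\frac\eta s+\int_0^\infty e^{-st}\bigg(\prod_{j}\frac{\mu_j+\lambda_je^{-\gamma_jt}}{\gamma_j}-\eta\bigg)\dd t .
\end{equation}
When $k_1<\lambda$ and $D(\gamma)>0$, all poles of our rational functions are real, nonzero and smaller than $\gamma$. By partial fractions, \eqref{eq:region} and \eqref{eq:avg} then require only a bounded number of values of \eqref{eq:int} and its derivatives in $s$, however large $M$ is.
\end{remark}

\section{Numerical Results}
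We evaluate the formulas of Section \ref{sec:coll} for identical sources with $\lambda=\lambda_j=1$ and $\mu=\mu_j=10$.

\subsection{The stability region for two sources}
Let $M=2$ and $k_1=0.1$. The sufficient conditions of \cite[Theorem 3]{Xu} require $k_2<10$. By Theorem \ref{thm:coll}, the system remains stable exactly until $k_2$ reaches $176.2/10.71\approx16.45$.

\subsection{The effect of the number of sources}
Let $p=1$, $k_1=0.5$ and $k_2=1$. Then $\Omega^*\approx0.864$, $R(\gamma)\approx1.072$ and $\Omega=1.1^{M-1}-1$. Corollary \ref{cor:bounds} alone shows that the system is stable exactly when $M\leqslant7$. Table \ref{tab:num} gives the values of \eqref{eq:avg}.

\begin{table}[htbp]
\caption{Average AoII versus the Number of Sources}\label{tab:num}
\centering
\begin{tabular}{cccccccc}
\toprule
$M$&2&3&4&5&6&7&$\geqslant8$\\
\midrule
Average AoII&0.0271&0.0509&0.0851&0.144&0.290&1.59&$\infty$\\
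\bottomrule
\end{tabular}
\end{table}

Slower ageing admits only a few more sources. If both growth constants are multiplied by $\varepsilon\to0$, then $\Omega^*\asymp1/\varepsilon$ while $R(\gamma)$ stays bounded. The largest stable $M$ is therefore $\log(1/\varepsilon)/\log(1+\lambda_1/\mu_1)+O(1)$.

\section{Discussions and Conclusions}
For regular hierarchies, the stability of a finite-state AoII SHS reduces to the convergence of scalar integrals, and the variation exponent allowed in this reduction is sharp. For the collision channel with hierarchy \eqref{eq:scheme}, both the stability region and the average AoII are explicit for every number of sources.

Some questions remain open. Theorem \ref{thm:main} does not evaluate the constants $c_i$. Our framework excludes age-dependent transition rates, and growth rates that couple different ages. Finally, Section \ref{sec:coll} does not treat collision case 2) of \cite{Xu}, in which any overlap destroys an update.

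\appendices
\section{Proof of Theorem \ref{thm:law}}\label{app:law}
\subsubsection*{Existence and convergence}
By A1, each age can be traced back through a unique sequence of copies, which ends if it meets a reset. Call an age \emph{inherited} if this sequence reaches the initial time. The vector of indicators of inherited ages is multiplied by $\mathbf A_l$ at transition $l$. Hence the probabilities $a_{(\bq,j)}(t)$ that $\bq(t)=\bq$ and age $j$ is inherited satisfy $\dot{\mathbf a}=\mathbf a\bT$. By A3 they tend to zero.

Now run the transitions in a stationary way on the whole time axis. Almost surely every age traces back to a reset, and following the flows from that reset defines a stationary process. Given any other initial state, run the two discrete chains independently until they meet, and use the same transitions afterwards. The two processes coincide once no age is inherited from the meeting time. This proves convergence in total variation, and hence uniqueness of the stationary law.

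If $i$ is not live, its age has passed only through indices with $f(0)=0$ since its reset. By A2 it is still zero. If $i$ is live, consider a long sojourn at an index with $f(0)>0$, followed by the transitions along a path to $i$. This event has positive probability and produces an age above any prescribed level.

\subsubsection*{The equation}
For $i=(\bq,j)$, let $\nu_i$ be the stationary law of $x_j$ restricted to $\{\bq(t)=\bq\}$. Let $\phi$ be continuous with compact support in $[0,\infty)$, and let $\psi(x)=\int_0^x\phi$. By A1 and $\psi(0)=0$, we have $\psi((\mathbf x\mathbf A_l)_j)=\sum_{j'}[\mathbf A_l]_{j'j}\psi(x_{j'})$. Dynkin's formula for the bounded test function $\psi(x_j)\delta_{\bq,\bq(t)}$ therefore gives
\[
0=\int\phi f_i\dd\nu_i+\sum_{i'}T_{i'i}\int\psi\dd\nu_{i'}=\int\phi f_i\dd\nu_i+\int\phi\,(\bu\bT)_i\dd x .
\]
Thus, as measures on $[0,\infty)$,
\begin{equation}\label{eq:meas}
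f_i(x)\,\nu_i(\mathrm dx)=-(\bu(x)\bT)_i\dd x .
\end{equation}
Let $Z$ be the set of indices with $f_i\equiv0$, and let $P$ be its complement. Since $\bu$ is right-continuous, \eqref{eq:meas} gives $(\bu\bT)_Z\equiv0$, i.e., $\bu_Z=\bu_P\bT_{PZ}(-\bT_{ZZ})^{-1}$. For $i\in P$, the measure $\nu_i$ has density $-(\bu\bT)_i/f_i$ on $(0,\infty)$. So $\bu$ is continuous. These densities are then continuous, $\bu$ is $C^1$ on $(0,\infty)$, and \eqref{eq:ode} holds.

If $f_i(0)>0$, then \eqref{eq:meas} excludes an atom at $0$, so $u_i(0)=\pi_i$. If $f_i(0)=0$, the left side of \eqref{eq:meas} gives $[0,\varepsilon]$ the mass $O(\varepsilon)\,\nu_i((0,\varepsilon])=o(\varepsilon)$. Hence $(\bu(0)\bT)_i=0$.

\subsubsection*{Uniqueness of the solution}
Principal blocks of $\bT$ are invertible by M2, so \eqref{eq:bc} determines $\bu(0)$. Let $\mathbf d$ be the difference of two solutions and put $\bh=\mathbf d\bT=\mathbf d'\bF$. Let $\br=(-\bT)^{-1}\mathbf 1$, which is a positive column vector. For $i\in P$ the numbers $h_i$ and $d_i'$ have the same sign, and for $i\in Z$ we have $h_i\equiv0$. Since $\bT$ is Metzler, almost everywhere
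\[
\frac{\mathrm d}{\mathrm dx}\sum_ir_i|h_i|=\sum_ir_i\operatorname{sgn}(d_i')\,(\mathbf d'\bT)_i\leqslant\sum_i|d_i'|\,(\bT\br)_i\leqslant0 .
\]
As $\bh(0)=0$, we obtain $\bh\equiv0$ and $\mathbf d\equiv0$.\hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Fix $\beta\in[1,2)$ for which the hierarchy is $\beta$-regular. We first collect four estimates, then analyze one class in isolation, and finally couple the classes.

\subsection{Variation Estimates}
On an interval $[\tau_0,\tau_1]$, put $\|y\|=\sup|y|+[y]$. The constants below do not depend on the interval.

V1) We have $\|yz\|\leqslant\|y\|\|z\|$. The quantity $[y]^\beta$ is superadditive over adjacent intervals, and it is unchanged by an increasing change of variable.

V2) For continuous $y$ and $r$ of finite $\beta$-variation, $[\int_{\tau_0}^{\cdot}y\dd r]\lesssim\|y\|\,[r]$.

Indeed, since $\beta<2$, Young's inequality \cite{Young} states that $|\int_a^b(y-y(a))\dd r|\leqslant c_\beta[y]_{[a,b]}[r]_{[a,b]}$. So $|\int_a^by\dd r|\lesssim\|y\|[r]_{[a,b]}$, and superadditivity gives the claim.

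V3) Let $\kappa\dot y=\phi-y$, where $\phi$ and $\kappa$ are continuous and $\kappa$ is either positive or identically zero. Then $[y]\leqslant[\phi]+|y(\tau_0)-\phi(\tau_0)|$.

This is trivial if $\kappa\equiv0$. Otherwise, change the variable so that $\kappa=1$ and $\tau_0=0$. Then
\[
y(t)=(y(0)-\phi(0))e^{-t}+\int_0^\infty e^{-s}\phi\big(\max\{t-s,0\}\big)\dd s ,
\]
and Minkowski's inequality applies.

V4) Let $\mathbf E$ be a fixed $C^1$ matrix function such that $\mathbf E$ and $\dot{\mathbf E}$ decay exponentially. Let $y(\tau)=\int_{\tau_0}^\tau\chi(t)\mathbf E(\tau-t)\dd t$. Then $\|y\|\lesssim\|\chi\|$ and $\|y\|\lesssim\|\chi\|_{L^\beta}$.

To see this, extend $\chi$ by zero, so that $y$ is a convolution on the real line. The first bound is again Minkowski's inequality. Next, $\dot y=\chi\mathbf E(0)+\chi*\dot{\mathbf E}$, so $\|y\|_{L^\beta}+\|\dot y\|_{L^\beta}\lesssim\|\chi\|_{L^\beta}$. The increment of $y$ over any interval $I$ satisfies $|\Delta y|^\beta\lesssim\int_I(|y|^\beta+|\dot y|^\beta)$. If $I$ has length at most one, this is H\"older's inequality. Otherwise, bound each endpoint value by the integral of $|y|+|\dot y|$ over the adjacent unit subinterval of $I$. Summing over a partition and using $y(\tau_0)=0$ gives the second bound.

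\subsection{One Class in Isolation}
Fix a live class $C$ with $\bF_C\not\equiv0$, and drop the subscript $C$. By M1, $\bN=(-\bT)^{-1}$ is positive. Split $C$ into the sets $P$ and $Z$ of indices with nonzero and zero growth rates, and put
\[
\widehat\bT=\bT_{PP}+\bT_{PZ}(-\bT_{ZZ})^{-1}\bT_{ZP}.
\]
For $1\leqslant s\leqslant x$, let $\bPhi(s,x)$ solve $\partial_x\bPhi=\bPhi\,\bF_P(x)^{-1}\widehat\bT$ with $\bPhi(s,s)=\bI$. This matrix is invertible. It is nonnegative because the coefficient matrix is Metzler.

\begin{lemma}\label{lem:key}
Uniformly over $1\leqslant s\leqslant x$ and row vectors $\mathbf a\geqslant0$,
\[
|\mathbf a\bPhi(s,x)|\asymp|\mathbf a|\,e^{\Theta(s)-\Theta(x)} .
\]
Moreover, for each $s$ the matrix $e^{\Theta(x)}\bPhi(s,x)$ converges as $x\to\infty$.
\end{lemma}

\begin{proof}
Let $\mathbf D$ be any nonnegative diagonal matrix of trace one. Each column of $\bN\mathbf D$ is positive or zero. Perron's theorem, applied to the positive principal block, shows that $\varrho(\bN\mathbf D)$ is a positive, simple and strictly dominant eigenvalue with a positive right eigenvector. This eigenvalue and its normalized eigenvector are therefore Lipschitz functions on the compact simplex of such $\mathbf D$. Both are bounded away from zero there, the eigenvector entrywise.

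Take $\mathbf D=\bF/\tr\bF$. Let $\br(x)$ be the normalized eigenvector, and let $\bG(x)=\theta(x)\bF(x)$. Then
\begin{equation}\label{eq:null}
(\bT+\bG)\br=0 .
\end{equation}
Both $\bG$ and $\br$ are Lipschitz functions of $\mathbf D$. So they are locally Lipschitz in $x$, have finite $\beta$-variation, and converge to limits $\bar\bG\neq0$ and $\bar\br>0$. Let $\varepsilon\in(0,1)$ be small. By superadditivity we can choose $x_0$ so that $\|\bG-\bar\bG\|+\|\br-\bar\br\|\leqslant\varepsilon$ on $[x_0,\infty)$. In Steps 1--3 the implied constants depend only on $\bT$, $\bar\bG$ and $\beta$.

Let $s\geqslant x_0$, and let $\mathbf a\geqslant0$ be nonzero. Put $\bh_P(x)=\mathbf a\bPhi(s,x)$, $\bh_Z=0$ and $\mathbf U=\bh\bN$. Since $\bN_{PP}=(-\widehat\bT)^{-1}$, we have $\mathbf U_P'=-\bh_P\bF_P^{-1}$. Hence $\mathbf U'\bF=-\bh=\mathbf U\bT$. Pass to the variable $\tau=\Theta(x)$, with $\tau_0=\Theta(s)$, and set $\bw=e^{\tau-\tau_0}\mathbf U$. Then
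\begin{equation}\label{eq:w}
\dot\bw\bG=\bw(\bT+\bG).
\end{equation}
Fix any compact interval $[\tau_0,\tau_1]$ in the range of $\Theta$. On it $\|\bw\|<\infty$, because $\bw$ is $C^1$. Write $w^0=|\bw(\tau_0)|$. Our aim is to show that $\|\bw\|\lesssim w^0$.

\emph{Step 1: the Perron component.}
Let $m=-\bw\bT\br=\bw\bG\br$. By \eqref{eq:null} and \eqref{eq:w}, $-\dot\bw\bT\br=\dot\bw\bG\br=\bw(\bT+\bG)\br=0$. So $\dot m=-\bw\bT\dot\br$, and V2 and V1 give
\begin{equation}\label{eq:s1}
[m]\lesssim\varepsilon\|\bw\|,\qquad \|\bw\bar\bG\bar\br\|\lesssim w^0+\varepsilon\|\bw\| .
\end{equation}

\emph{Step 2: the levels of lower order.}
Let $S=\{i:\bar G_i>0\}$ and $V=C\setminus S$. If $V$ is empty, all terms involving it are omitted. For $i\in V$, equation \eqref{eq:w} has the form in V3, with
\[
\kappa=\frac{G_i}{|T_{ii}|},\qquad \phi=\frac{1}{|T_{ii}|}\Big(\sum_{j\neq i}w_jT_{ji}+G_iw_i\Big).
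\]
Since $\|G_i\|\leqslant\varepsilon$, we obtain
\[
|T_{ii}|\,[w_i]-\sum_{j\in V\setminus\{i\}}T_{ji}[w_j]\lesssim\|\bw_S\|+w^0+\varepsilon\|\bw\| .
\]
The left sides form the row vector $([w_j])_{j\in V}(-\bT_{VV})$. Multiplying by $(-\bT_{VV})^{-1}\geqslant0$ bounds $[\bw_V]$. Also $\sup|\bw_V|\leqslant w^0+[\bw_V]$. Therefore
\begin{equation}\label{eq:s2}
\|\bw\|\lesssim\|\bw_S\|+w^0+\varepsilon\|\bw\| .
\end{equation}

We also need to bound $\boldsymbol\psi=\dot\bw_V\bG_V=(\bw(\bT+\bG))_V$. The second expression shows that $\|\boldsymbol\psi\|\lesssim\|\bw\|$. Let $I$ be a subinterval of length $\varepsilon$, and let $i\in V$. By the mean value theorem and $G_i\leqslant\varepsilon$, there is a point of $I$ at which $|\psi_i|\leqslant[w_i]_I$. Thus $\sup_I|\psi_i|\leqslant[w_i]_I+[\psi_i]_I$. Cut $[\tau_0,\tau_1]$ into such intervals and one shorter remainder. Use superadditivity on the former and the bound on $\sup|\boldsymbol\psi|$ on the latter. This gives
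\begin{equation}\label{eq:lag}
\|\boldsymbol\psi\|_{L^\beta}\lesssim\varepsilon^{1/\beta}\|\bw\| .
\end{equation}

\emph{Step 3: the levels of leading order.}
By the definition of $\boldsymbol\psi$,
\[
\bw_V=(\bw_S\bT_{SV}+\bw_V\bG_V-\boldsymbol\psi)(-\bT_{VV})^{-1}.
\]
Put $\mathbf Y=(-\bT_{VV})^{-1}\bT_{VS}\bar\bG_S^{-1}$. Substituting into the $S$-components of \eqref{eq:w} gives $\dot\bw_S=\bw_S\mathbf H+\chi_1+\chi_2$, where
\begin{gather*}
\mathbf H=\bI+\big(\bT_{SS}+\bT_{SV}(-\bT_{VV})^{-1}\bT_{VS}\big)\bar\bG_S^{-1},\\
\chi_1=(\bw\bT)_S(\bG_S^{-1}-\bar\bG_S^{-1})+\bw_V\bG_V\mathbf Y,\qquad \chi_2=-\boldsymbol\psi\mathbf Y .
\end{gather*}
For small $\varepsilon$, V1 and \eqref{eq:lag} give $\|\chi_1\|+\|\chi_2\|_{L^\beta}\lesssim\varepsilon^{1/\beta}\|\bw\|$.

The matrix $\mathbf H$ is irreducible and Metzler by M2. The limit of \eqref{eq:null} shows that it annihilates the positive column vector $\bar\bG_S\bar\br_S$, so M4 applies. Let $\boldsymbol\Pi$ be the spectral projection for the nonzero eigenvalues of $\mathbf H$. Then $\mathbf E(t)=e^{t\mathbf H}\boldsymbol\Pi$ is as in V4, and
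\[
\bw_S(\tau)\boldsymbol\Pi=\bw_S(\tau_0)\mathbf E(\tau-\tau_0)+\int_{\tau_0}^\tau(\chi_1+\chi_2)(t)\,\mathbf E(\tau-t)\dd t .
\]
So $\|\bw_S\boldsymbol\Pi\|\lesssim w^0+\varepsilon^{1/\beta}\|\bw\|$. The other part, $\bw_S(\bI-\boldsymbol\Pi)$, is a fixed vector times the scalar $\bw\bar\bG\bar\br$, which is bounded in \eqref{eq:s1}. Together with \eqref{eq:s2}, this yields $\|\bw\|\lesssim w^0+\varepsilon^{1/\beta}\|\bw\|$. For small $\varepsilon$ we conclude that $\|\bw\|\lesssim w^0$, uniformly in $s$, $\mathbf a$ and $\tau_1$.

\emph{Step 4: conclusion.}
Since $\bh\geqslant0$, we have $m=e^{\tau-\tau_0}\bh\br\asymp e^{\tau-\tau_0}|\bh|\asymp|\bw|$. So \eqref{eq:s1} now gives $[m]\lesssim\varepsilon\,m(\tau_0)$. For small $\varepsilon$, the ratio $m(\tau)/m(\tau_0)$ stays in $[1/2,3/2]$. This is the first claim for $s\geqslant x_0$. The function $\bw$ has finite $\beta$-variation on its whole domain, so it converges as $x\to\infty$. Since $e^{\tau-\tau_0}\bh=-\bw\bT$, this is the second claim for $s\geqslant x_0$.

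Finally, $\bPhi$ and its inverse are bounded on $1\leqslant s\leqslant x\leqslant x_0$. The identity $\bPhi(s,x)=\bPhi(s,x_0)\bPhi(x_0,x)$ then extends both claims to $s<x_0$.
\end{proof}

\subsection{Coupling the Classes}
We prove (i) by induction along the relation $\to$. For a live class $C$, put $\bg=\sum_{C'\to C}\bu_{C'}\bT_{C'C}$. This vector is nonnegative, nonincreasing and $C^1$ on $[1,\infty)$. By the induction hypothesis, $|\bg|\asymp g_C$. Put $\bh=-\bu_C'\bF_C\geqslant0$. Indices that are not live contribute nothing to \eqref{eq:ode}, so
\begin{equation}\label{eq:uhg}
\bu_C=(\bh+\bg)(-\bT_C)^{-1},\qquad\text{and hence}\qquad u_i\asymp|\bh|+|\bg|\quad(i\in C).
\end{equation}
If $\bF_C\equiv0$, then $\bh=0$ and (i) follows.

Otherwise, differentiating \eqref{eq:uhg} gives $\bh'=-\bu_C'\bT_C-\bg'$. Use $\bh_Z\equiv0$ to eliminate $\bu_Z'$. The result is
\[
\bh_P'=\bh_P\bF_P^{-1}\widehat\bT+\mathbf b,\qquad \mathbf b=-\bg_P'-\bg_Z'(-\bT_{ZZ})^{-1}\bT_{ZP}\geqslant0 .
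\]
By irreducibility no row of $(-\bT_{ZZ})^{-1}\bT_{ZP}$ vanishes, so $|\mathbf b|\asymp|\bg'|$. Variation of constants and integration by parts give
\begin{gather}
\bh_P(x)=\bh_P(1)\bPhi(1,x)+\int_1^x\mathbf b(s)\bPhi(s,x)\dd s,\label{eq:duh}\\
e^{\Theta(x)}\bg(x)+\int_1^xe^{\Theta}(-\bg')\dd s=\bg(1)+\int_1^x\theta e^{\Theta}\bg\dd s .\label{eq:parts}
\end{gather}
All terms in these identities are nonnegative. By Lemma \ref{lem:key} and \eqref{eq:uhg},
\[
e^{\Theta(x)}u_i(x)\asymp|\bh(1)|+\int_1^xe^{\Theta}|\bg'|\dd s+e^{\Theta(x)}|\bg(x)|
=|\bh(1)|+|\bg(1)|+\int_1^x\theta e^{\Theta}|\bg|\dd s .
\]
Since $C$ is live, $|\bh(1)|+|\bg(1)|>0$. This proves (i).

Part (ii) follows, because the moment in question equals $\int_0^\infty sx^{s-1}u_i(x)\dd x$.

Under the hypothesis of (iii), the right side of \eqref{eq:parts} converges. Hence $\int_1^\infty e^\Theta|\bg'|<\infty$, and $e^\Theta\bg$ converges. By Lemma \ref{lem:key} and dominated convergence in \eqref{eq:duh}, $e^\Theta\bh$ converges too. So $e^\Theta\bu_C$ has a finite limit by \eqref{eq:uhg}, and this limit is positive by (i).\hfill$\square$

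\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
The construction combines two known ideas. A slowly traversed loop of parameters produces a correction governed by the area it encloses \cite{Berry}. Lacunary series give loops with bounded $2$-variation and unbounded area \cite{Young}.

Take three states $1,2,3$, read modulo $3$, and one age. State $i$ moves to $i+1$ at rate one and keeps the age. It also has a self-transition of rate one that resets the age. Then A1 and A3 hold, $\pi_i=1/3$, and $(\bu\bT)_i=u_{i-1}-2u_i$.

\subsubsection*{Prescribing the tail}
Let $\rho=(\rho_1,\rho_2,\rho_3)$ be a smooth function of $\tau\geqslant0$, with $\rho_3\equiv0$, $\rho(0)=0$ and $|\rho_i|,|\dot\rho_i|\leqslant1/10$. Let $X$ be a smooth bijection of $[0,\infty)$ with $\dot X>0$. Define
\[
\sigma_i=\frac{2-e^{\rho_{i-1}-\rho_i}}{1-\dot\rho_i},\qquad f_i(X(\tau))=\dot X(\tau)\,\sigma_i(\tau).
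\]
These rates are smooth and positive. The functions $u_i(X(\tau))=\frac13e^{-\tau+\rho_i(\tau)}$ satisfy \eqref{eq:ode} and \eqref{eq:bc}. By Theorem \ref{thm:law} they are the stationary tails.

\subsubsection*{The local decay rate}
The quantity $\vartheta=\theta(X)\dot X=1/\varrho((-\bT)^{-1}\diag(\sigma_i))$ is a smooth function of $(\rho,\dot\rho)$. It satisfies $\prod_i(2-\vartheta\sigma_i)=1$. When $\dot\rho=0$, the vector $(e^{\rho_i})$ is a positive left null vector of $\bT+\diag(\sigma_i)$, so $\vartheta=1$. Implicit differentiation with respect to $\dot\rho$ gives $\vartheta=1-\sum_i\omega_i\dot\rho_i+O(|\dot\rho|^2)$, where
\[
\omega_i=\frac{2e^{\rho_i-\rho_{i-1}}-1}{\sum_j(2e^{\rho_j-\rho_{j-1}}-1)}=\frac13+\frac23(\rho_i-\rho_{i-1})+O(|\rho|^2).
\]
Exact differentials integrate to zero along a closed loop. So over any interval on which $\rho$ traces a closed loop,
\begin{equation}\label{eq:area}
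\int(\vartheta-1)\dd\tau=\frac23\oint\rho_1\dd\rho_2+O\Big(\int\big(|\rho|^2|\dot\rho|+|\dot\rho|^2\big)\dd\tau\Big).
\end{equation}

\subsubsection*{Choice of $\rho$}
Let $\zeta_N(t)=\sum_{k=1}^N2^{-k/2}(e^{\mathrm i2^kt}-1)$ for $0\leqslant t\leqslant2\pi$. This loop is based at $0$, has modulus below $5$, and has length $O(2^{N/2})$. By orthogonality, $\oint\operatorname{Re}\zeta_N\dd\operatorname{Im}\zeta_N=\pi N$. Also
\[
|\zeta_N(t)-\zeta_N(t')|\leqslant\sum_{k\geqslant1}2^{-k/2}\min\{2,2^k|t-t'|\}\lesssim|t-t'|^{1/2},
\]
so the $2$-variation of $\zeta_N$ is bounded uniformly in $N$.

Put $\varepsilon_N=2^{-N}/100$ and $n_N=\lceil(\varepsilon_NN)^{-2}\rceil$. In stage $N=1,2,\dots$, let $\rho_1+\mathrm i\rho_2$ traverse the loop $\varepsilon_N\zeta_N$ exactly $n_N$ times. Parametrize each stage smoothly, so that $\rho$ is constant near its ends. Then slow the stage down until it lasts at least one unit, and both $\int|\dot\rho|^2$ and $\int|\ddot\rho|$ over it are at most $2^{-N}/10$.

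All the loops share the base point $0$. Hence the squared $2$-variation of $\rho$ is at most a constant times $\sum_Nn_N\varepsilon_N^2<\infty$. The function $\dot\rho$ has finite $1$-variation. The relative rates $\sigma_i/\sum_j\sigma_j$ are Lipschitz functions of $(\rho,\dot\rho)$, so the hierarchy is $2$-regular for every choice of $X$.

In stage $N$, the main term of \eqref{eq:area} is $\frac23\pi Nn_N\varepsilon_N^2\geqslant2/N$. The error is $O(n_N\varepsilon_N^32^{N/2}+2^{-N})$, which is summable. Thus $\Delta(\tau)=\int_0^\tau(\vartheta-1)$ is unbounded above. It does not depend on $X$.

\subsubsection*{Choice of $X$}
Let $\kappa$ be the sum of $e^{\Delta(\tau)-\tau}$ and a sequence of smooth nonnegative bumps of unit mass, the $k$th supported where $\Delta>k$. This sum is locally finite. We have $\int\kappa=\infty$ and $\int\kappa e^{-\Delta}<\infty$. Take $X(0)=0$ and $\dot X=e^\tau\kappa$.

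The average age is at least a positive constant times $\int e^{-\tau}\dot X=\int\kappa=\infty$. On the other hand, $\Theta(X(\tau))$ equals $\tau+\Delta(\tau)$ plus a constant. So the integral in \eqref{eq:test} is at most a constant times $\int\kappa e^{-\Delta}<\infty$.\hfill$\square$

\section{Derivations of Corollaries \ref{cor:affine} and \ref{cor:noisy}}\label{app:cor}
\subsubsection*{Corollary \ref{cor:affine}}
Ratios of affine functions are monotone, so the hierarchy is $1$-regular. If $\bK_C\neq0$, the Lipschitz property in the proof of Lemma \ref{lem:key} gives $\theta_C(x)=\alpha_C/x+O(x^{-2})$. Hence $e^{-\Theta_C}\asymp x^{-\alpha_C}$. If $\bK_C=0$, then either $\theta_C$ is a positive constant or $\bF_C\equiv0$.

Put $L=1+\log x$, and suppose that $g_C\asymp x^{-a}L^{d-1}$. By \eqref{eq:y}, $y_C$ has order $x^{-\alpha_C}$ if $\alpha_C<a$, order $x^{-a}L^d$ if $\alpha_C=a$, and order $x^{-a}L^{d-1}$ if $\alpha_C>a$. Suppose instead that $g_C$ decays faster than every power. Then $y_C\asymp x^{-\alpha_C}$ if $\alpha_C<\infty$, and otherwise $y_C$ also decays faster than every power. Induction along $\to$ and Theorem \ref{thm:main}(i) give the stated tails.

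So the SHS is stable exactly when $\alpha_C>1$ for every live class. By M3 and block triangularity, this means that $\bT+\bK$ is Hurwitz on the live indices. In that case, integrate \eqref{eq:ode} over $(0,\infty)$. Component $i$ of the left side gives $-b_iu_i(0)-k_iv_i$, and $b_iu_i(0)=b_i\pi_i$ by \eqref{eq:bc}. This is \eqref{eq:mean}.

\subsubsection*{Corollary \ref{cor:noisy}}
The live classes are $\{1_m\}$ and $C=\{0_e,1_u\}$, with
\[
g_C(x)=e^{-(p\lambda+\mu)(x-1)},\qquad \bT_C=\begin{bmatrix}-\lambda&\lambda\\p_e\mu&-\mu\end{bmatrix}.
\]
The smallest positive root of $(\lambda-\theta f_\phe)(\mu-\theta f_\phu)=p_e\lambda\mu$ is \eqref{eq:noisy}. It tends to zero because $f_\phe+f_\phu\to\infty$. Hence Theorem \ref{thm:main}(iii) applies to $C$, and the exponential tail in state $1_m$ is negligible.\hfill$\square$

\section{Proof of Theorem \ref{thm:coll}}\label{app:coll}
Let $-\bL$ be the generator of $\bz(t)$, and let $\boldsymbol\varpi$ be its stationary law. Let $\be$ be the unit row vector at $\bz=\mathbf0$, and put $\mathbf P=\be^\top\be$. In matrix expressions, scalars stand for multiples of the identity.

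The chain $\bz(t)$ is a product of independent two-state chains. It is therefore reversible, and the eigenvalues of $\bL$ are the subset sums of the $\gamma_j$. In particular, $0$ is simple and the next eigenvalue is $\gamma$. Moreover,
\[
\be e^{-t\bL}\be^\top=\prod_j\frac{\mu_j+\lambda_je^{-\gamma_jt}}{\gamma_j}=\E[e^{-t\Gamma}].
\]
Since also $\bL\mathbf1=0$, every function $\phi$ on the spectrum satisfies
\begin{equation}\label{eq:spec}
\be\,\phi(\bL)\,\be^\top=\E[\phi(\Gamma)],\qquad \be\,\phi(\bL)\mathbf1=\phi(0).
\end{equation}

Here $n=1$ and a reset can be reached from every state, so A3 holds. There are two live classes. The first consists of the states in phase $\phm$. Its growth rate is constant and its tail is exponential. The second class $C$ consists of the states in phases $\phe$ and $\phu$. With $a=\lambda-k_1$ and $\delta=k_2-k_1\geqslant0$,
\begin{equation}\label{eq:block}
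\bT_C+\bK_C=\begin{bmatrix}-(\bL+a)&\lambda\bI\\ \mu(\bI-\mathbf P)&-(\bL+\mu-k_2)-\delta\mathbf P\end{bmatrix}.
\end{equation}
By Corollary \ref{cor:affine}, the system is stable exactly when \eqref{eq:block} is Hurwitz. Its first diagonal block is Hurwitz exactly when $a>0$. By M2 this condition is necessary, and we now assume it. Define
\[
\mathbf L=\delta+\lambda\mu(\bL+a)^{-1},\qquad \mathbf B=D(\bL)\big(\lambda\mu+\delta(\bL+a)\big)^{-1}.
\]
The Schur complement of the first block is
\[
-(\bL+\mu-k_2)-\delta\mathbf P+\lambda\mu(\bI-\mathbf P)(\bL+a)^{-1}=-(\mathbf B+\mathbf P)\mathbf L .
\]

Conjugation by $\diag(\boldsymbol\varpi)^{1/2}$ makes $\bL$ symmetric, and it leaves $\mathbf P$ and all diagonal entries unchanged. We work in this basis for the rest of the proof. Then $\mathbf L$ is positive definite, and the Schur complement is similar to $-\mathbf L^{1/2}(\mathbf B+\mathbf P)\mathbf L^{1/2}$. By M2, stability is therefore equivalent to positive definiteness of $\mathbf B+\mathbf P$. We settle this by the standard analysis of a rank-one update \cite{Golub}.

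The monic quadratic $D$ satisfies $D(0)=-k_1\mu-k_2a<0$, so it has exactly one positive root. If $D(\gamma)\leqslant0$, then $\mathbf B$ is negative semidefinite on a two-dimensional subspace. That subspace contains a nonzero vector annihilated by $\mathbf P$, so $\mathbf B+\mathbf P$ is not positive definite.

If $D(\gamma)>0$, then $\mathbf B$ has exactly one negative eigenvalue and all its other eigenvalues are positive. Thus $\mathbf B+\mathbf P$ has at most one nonpositive eigenvalue, and it is positive definite exactly when its determinant is positive. By \eqref{eq:spec},
\[
\frac{\det(\mathbf B+\mathbf P)}{\det\mathbf B}=1+\be\mathbf B^{-1}\be^\top=\E[R(\Gamma)],
\]
where we used the identity
\begin{equation}\label{eq:R}
R(g)=1+\frac{\lambda\mu+\delta(g+a)}{D(g)} .
\end{equation}
Since $\det\mathbf B<0$, this proves the criterion \eqref{eq:region}.

Finally, $\theta_C(x)=\alpha_C/x$ and $g_C$ decays exponentially. By Theorem \ref{thm:main}(iii), the tail is asymptotic to $cx^{-\alpha_C}$. By M3, $s<\alpha_C$ exactly when $\bT_C+s\bK_C$ is Hurwitz. By the argument above, this holds exactly when $(sk_1,sk_2)$ satisfies \eqref{eq:region}.\hfill$\square$

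\section{Derivations of Corollaries \ref{cor:mean} and \ref{cor:bounds}}\label{app:mean}
\subsubsection*{Corollary \ref{cor:mean}}
We use the notation of Appendix \ref{app:coll}, in the original basis. Let $\bpi_\phc,\bpi_\phm,\bpi_\phu,\bpi_\phe$ be the stationary probabilities in the four phases, written as row vectors indexed by $\bz$. They sum to $\boldsymbol\varpi$. Put $\mathbf t=\bpi_\phm+\bpi_\phu$, and let $J=\mu\mathbf t\be^\top$ be the rate of successful deliveries. The balance equations give
\[
\bpi_\phc(\bL+p\lambda)=J\be,\qquad \bpi_\phm(\bL+p\lambda+\mu)=p\lambda\bpi_\phc,\qquad \mathbf t(\bL+\mu)=p\lambda\bpi_\phc+\lambda\bpi_\phe .
\]
The last equation is equivalent to $\mathbf t(\bL+\lambda+\mu)=\lambda\boldsymbol\varpi-(1-p)\lambda\bpi_\phc$. Solve it for $\mathbf t$ and take the entry at $\mathbf0$. Using $\boldsymbol\varpi\bL=0$, $\boldsymbol\varpi\be^\top=\eta$ and \eqref{eq:spec}, we obtain
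\[
\frac J\mu=\frac{\eta\lambda}{\lambda+\mu}-J\,\E\bigg[\frac{(1-p)\lambda}{(\Gamma+p\lambda)(\Gamma+\lambda+\mu)}\bigg],
\]
which is \eqref{eq:J}.

In phase $\phm$, equation \eqref{eq:mean} reads $\bv_\phm(\bL+p\lambda+\mu)=\bpi_\phm$. So $\bv_\phm=J\be W(\bL)$, and its entry at $\mathbf0$ is $JW_1$. Define $\xi$ by $\bv_\phu\be^\top=J\xi$, and put
\[
\phi_1(g)=\mu\,(W(g)-W_1-\xi),\qquad \phi_2(g)=p\lambda W(g)-\delta\xi .
\]
The remaining equations of \eqref{eq:mean} become
\[
\bv_\phe(\bL+a)-\mu\bv_\phu=J\be\,\phi_1(\bL),\qquad
-\lambda\bv_\phe+\bv_\phu(\bL+\mu-k_2)=J\be\,\phi_2(\bL).
\]
All matrices here commute, and $D(\bL)$ is invertible under \eqref{eq:region}. Hence $\bv_\phe=J\be V_\phe(\bL)$ and $\bv_\phu=J\be V_\phu(\bL)$, where
\[
V_\phe(g)=\frac{(g+\mu-k_2)\phi_1(g)+\mu\phi_2(g)}{D(g)},\qquad
V_\phu(g)=\frac{\lambda\phi_1(g)+(g+a)\phi_2(g)}{D(g)} .
\]
By \eqref{eq:spec}, $\xi=\E[V_\phu(\Gamma)]$. Collecting the terms in $\xi$ and using \eqref{eq:R} gives \eqref{eq:xi}. By \eqref{eq:spec} again, the average AoII is $J\,(W_0+V_\phe(0)+V_\phu(0))$, which is \eqref{eq:avg}.

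\subsubsection*{Corollary \ref{cor:bounds}}
By \eqref{eq:R},
\[
R(g)=1+\frac{\delta+\lambda\mu/(g+a)}{g+\mu-k_2-\lambda\mu/(g+a)} .
\]
For $g\geqslant\gamma$, the numerator is positive and decreasing, and the denominator is positive and increasing. So $1<R(g)\leqslant R(\gamma)$ there. Since $R(0)=-\Omega^*$ and $(1-\eta)/\eta=\Omega$,
\[
\frac{\E[R(\Gamma)]}{\eta}=-\Omega^*+\Omega\,\E[R(\Gamma)\mid\Gamma>0].
\]
The conditional expectation lies in $(1,R(\gamma)]$, and it equals $R(\gamma)$ when $M=2$. The claims now follow from Theorem \ref{thm:coll}.\hfill$\square$

\end{document}
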